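# Closed-Loop Identification and Optimal Regret for Bilinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear system can be identified from one trajectory when its inputs are random. A controller, however, pays for every random input. We determine the price of learning an unknown bilinear system, with $n$ states and $m$ bounded inputs, while regulating it. For every positive definite quadratic cost and almost every open-loop stable system, the optimal regret over $T$ steps has one of three orders. It is $\log T$ if $m\le n(n+1)/2$. Above this threshold it is $\sqrt{T/\log T}$ if some admissible input makes the transition matrix singular, and $\sqrt T$ otherwise. One least-squares algorithm attains all three rates, and no algorithm improves their order on a set of systems of positive measure. The main step is an exact description of what the optimal feedback leaves unidentified, although this feedback has no closed form.

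## I. Introduction

Bilinear models describe processes in which the input modulates the dynamics [1]. Sattar, Oymak and Ozay [2] proved that least squares learns such a model from a single trajectory driven by i.i.d. Gaussian inputs. Later work treats partial observations [3], bounded noise [4], and stabilizing controllers designed from a separate experiment [5]; see the tutorial [6]. These guarantees rest on excitation supplied by the experimenter. We ask whether that excitation is needed when the model is learned for the purpose of control, and what it costs when it is.

For the linear quadratic regulator the answer is known. The optimal input is linear in the state, so the closed loop does not identify the system [7], and the optimal regret has order $\sqrt T$ [8], [9]. Logarithmic or polylogarithmic regret is possible with prior knowledge or special structure [10]–[12]. For nonlinear systems, Kakade et al. [13] obtain square-root regret in an episodic setting. The work closest to ours is by Wang, Lee, Ziemann and Matni [14]. They obtain polylogarithmic episodic regret within a smooth policy class, *assuming* that the optimal policy is persistently exciting. Their theory does not decide whether this assumption holds for a bilinear system, whose optimal feedback is defined by a nonconvex Bellman equation.

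Our contributions are the following. (i) For almost every bilinear system, we find all parameter directions that the optimal feedback fails to excite. There are none exactly when $m\le n(n+1)/2$. (ii) We give a single-trajectory algorithm with regret of order $\log T$, $\sqrt{T/\log T}$ or $\sqrt T$, according to an explicit criterion. The middle rate is obtained by exploring only during rare excursions of the state. (iii) We prove lower bounds that match in all three cases, including the logarithmic factors.

## II. Preliminaries and Problem Setup

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm. Transposes of complex vectors are not conjugated. For a function on $\mathbb R^n$, let $[f]_p=\sup_x|f(x)|/(1+|x|)^p$. The uniform law on the unit ball is $\nu$. "Almost every" (a.e.) refers to Lebesgue measure. Constants $c,C>0$ and $\lambda\in(0,1)$ may change from line to line. They may depend on the system and the problem data, but not on time.

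### A. Bilinear Dynamical Systems

We use the model of [2],
$$x_{t+1}=A(u_t)x_t+w_{t+1},\qquad A(u)=A_0+\sum_{k=1}^m u[k]A_k, \tag{1}$$
with an observed state $x_t\in\mathbb R^n$ and a fixed $x_0$. Put $d=n(m+1)$ and
$$\theta=[A_0\ \cdots\ A_m]\in\mathbb R^{n\times d},\qquad \tilde x=(1,u)\otimes x,\qquad G(x)=[A_1x\ \cdots\ A_mx].$$
Then $A(u)x=\theta\tilde x=A_0x+G(x)u$.

**Assumption 1.** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$. The inputs lie in $U=\{|u|\le\bar u\}$, and $\operatorname{cost}(x,u)=x^\top Qx+|u|^2$. The quantities $Q\succ0$, $\sigma>0$ and $\bar u\in(0,\infty)$ are arbitrary and known.

An input cost $u^\top Ru$ with $R\succ0$ and constraint $u^\top Ru\le\bar u^2$ reduces to this form by a change of coordinates.

**Assumption 2.** The unknown parameter lies in $\Theta=\{\theta:\rho(A_0)<1\}$.

The marginal mean-square stability assumed in [2] implies $\rho(A_0)\le1$. Hence $\Theta$ contains that class up to a null set.

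A *controller* chooses $u_t\in U$ from the observed history, possibly at random. With $J_\theta$ the optimal long-run average cost for known $\theta$, its regret is
$$\operatorname{Reg}_T(\theta)=\mathbb E_\theta\sum_{t<T}\operatorname{cost}(x_t,u_t)-TJ_\theta .$$

### B. The Optimality Equation

The average-cost optimality equation is
$$V_\theta(x)+J_\theta=\min_{u\in U}\big\{\operatorname{cost}(x,u)+W_\theta(A(u)x)\big\},\qquad W_\theta(y)=\mathbb E\,V_\theta(y+w). \tag{2}$$
Let $\operatorname{gap}_\theta(x,u)\ge0$ be the expression in braces minus its minimum. An *optimal feedback* is a Borel selection of minimizers. We write $\pi_\theta$ for the lexicographically smallest one.

**Lemma 1.** For each $\theta\in\Theta$, equation (2) has a continuous solution with $\nu(V_\theta)=0$. Every point of $\Theta$ is the center of a closed ball $\mathcal K\subset\Theta$ such that (a)–(e) hold for $\theta,\theta'\in\mathcal K$, with uniform constants.

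(a) For a constant $C_0$, the function $\ell_\theta=V_\theta+C_0\ge1$ lies between $c(1+|x|^2)$ and $C(1+|x|^2)$. For every $\eta>0$,
$$\ell_\theta(x+h)\le(1+\eta)\ell_\theta(x)+C_\eta(1+|h|^2).$$

(b) For all $x,w\in\mathbb R^n$ and $u\in U$,
$$\ell_\theta(\theta'\tilde x+w)\le\lambda\ell_\theta(x)+2\operatorname{gap}_\theta(x,u)+C(1+|w|^2).$$

(c) Let $P$ be the transition kernel of system $\theta'$ under an optimal feedback of $\theta$, and let $p\ge1$. Then $P$ has a unique invariant law $\mu$, and $\mu(|x|^p)\le C_p$. If $[f]_p<\infty$, the Poisson equation $h+\mu(f)=f+Ph$ has a solution with $[h]_p\le C_p[f]_p$. Solutions of polynomial growth differ by constants.

(d) $|J_\theta-J_{\theta'}|+[V_\theta-V_{\theta'}]_3\le C|\theta-\theta'|$.

(e) Under $u=0$, the expected sum of $1+|x_t|^2$ before the first visit to a set of $\nu$-measure at least $1/2$ is at most $C(1+|x_0|^2)$.

In addition, the following holds for a.e. $\theta\in\Theta$.

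(f) For all $\hat\theta$ near $\theta$, the invariant law $\mu$ of system $\theta$ under $\pi_{\hat\theta}$ satisfies $\int\operatorname{gap}_\theta(x,\pi_{\hat\theta}(x))\,d\mu\le C|\hat\theta-\theta|^2$.

As a Gaussian convolution, $W_\theta$ is real analytic. By (a), it grows quadratically.

Let $S_T(\theta)=\mathbb E_\theta\sum_{t<T}\operatorname{gap}_\theta(x_t,u_t)$. Equation (2) gives
$$\operatorname{Reg}_T=S_T+\ell_\theta(x_0)-\mathbb E\ell_\theta(x_T).$$
Together with the quadratic bounds on $\ell_\theta$, it also gives
$$\mathbb E\,\ell_\theta(A(u)x+w)\le\lambda_0\ell_\theta(x)+\operatorname{gap}_\theta(x,u)+C \tag{3}$$
for some $\lambda_0<1$. Iterating (3), we obtain for every controller
$$(1-\lambda_0)S_{T-1}-C\le\operatorname{Reg}_T\le S_T+C. \tag{4}$$
In particular, the constant $J_\theta$ in (2) is the optimal average cost.

### C. The Algorithm

Define
$$\mathcal D(\theta)=\{(u,e):u\in U,\ |e|=1,\ A(u)e=0\}.$$
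To *return* means to apply $u=0$ until $|x_t|\le1$. A *guarded run* applies prescribed inputs for $N$ steps, except that once $|x_t|>N^{1/8}$, all its remaining inputs are $0$.

> **Algorithm 1.** Set $\hat\theta=0$ and return. For epochs $i=1,2,\dots$, put
> $$N=4^i,\qquad K=\lceil\sqrt{N/\log N}\,\rceil,\qquad L=\tfrac\sigma2\sqrt{\log N}.$$
> Each sample has a weight $\omega_t$, which is zero unless specified. Let $\Lambda=\sum\omega_t\tilde x_t\tilde x_t^\top$, summed over the current epoch so far.
>
> 1. *Control.* Make a guarded run of $\pi_{\hat\theta}$, with weights $1/N$. Return.
> 2. *Probe at large states,* only if $\lambda_{\min}(\Lambda)<N^{-1/8}$ and $\mathcal D(\hat\theta)\neq\emptyset$. Choose $d$ pairs $(u^j,e^j)\in\mathcal D(\hat\theta)$ maximizing $\lambda_{\min}(\Lambda+\sum_jz_jz_j^\top)$, where $z_j=(1,u^j)\otimes e^j$. Make another guarded run of $\pi_{\hat\theta}$ with these exceptions: for $j=1,\dots,d$ in turn, apply $u^j$ at the next $K$ times when $|x_t-Le^j|\le1$. These *probes* have weight $1/(KL^2)$. Return.
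> 3. *Explore at small states,* only if $\lambda_{\min}(\Lambda)<N^{-1/8}$ still holds. For $\sqrt N$ steps, draw $u_t$ uniformly from $U$ if $|x_t|\le1$, and use $u_t=0$ otherwise. The weights are $1/\sqrt N$. Return.
> 4. *Estimate.* Set $\hat\theta=(\sum\omega_tx_{t+1}\tilde x_t^\top)\Lambda^\dagger$. Replace it by $0$ if it is not in $\Theta$.

Certainty equivalence over growing epochs is standard [8], [9]. Exploring only after an eigenvalue test fails is an idea from contextual bandits [15].

## III. Closed-Loop Identification and Regret

**Definition 1.** Identify $\zeta\in\mathbb R^d$ with the pair $(\delta,Z)\in\mathbb R^n\times\mathbb R^{m\times n}$ for which $\zeta^\top\tilde x=\delta^\top x+u^\top Zx$. We call $\zeta$ a *relation* of $\theta$ if, for every $x$, some minimizer $u$ in (2) satisfies $\zeta^\top\tilde x=0$. We call $Z$ a *syzygy* if $G(x)Zx=0$ for all $x$.

If $\zeta$ is a relation, then some optimal feedback cannot distinguish $\theta$ from $\theta+b\zeta^\top$, for any $b\in\mathbb R^n$. A syzygy is a linear feedback that has no effect on the state. Relations are defined through the Bellman equation, whereas syzygies are found by linear algebra.

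**Theorem 1** (Closed-loop identifiability). *Under Assumptions 1 and 2, the following holds for a.e. $\theta$. The relations of $\theta$ are exactly the pairs $(0,Z)$ with $Z$ a syzygy. A nonzero syzygy exists if and only if $m>n(n+1)/2$.*

To state the main result, define
$$r_T(\theta)=\begin{cases}\log T,& m\le n(n+1)/2&\text{(Case I)},\\[2pt] \sqrt{T/\log T},& m>n(n+1)/2,\ \det A(u)=0\text{ for some }u\in U&\text{(Case II)},\\[2pt] \sqrt T,& m>n(n+1)/2,\ \det A(u)\ne0\text{ for all }u\in U&\text{(Case III)}.\end{cases}$$

**Theorem 2** (Optimal regret). *Suppose Assumptions 1 and 2 hold.*

*(i) For a.e. $\theta$, Algorithm 1 satisfies $\operatorname{Reg}_T(\theta)\le C\,r_T(\theta)$ for all $T\ge2$. In Case I, it almost surely executes Steps 2 and 3 only finitely often.*

*(ii) Every controller satisfies $\limsup_{T\to\infty}\operatorname{Reg}_T(\theta)/r_T(\theta)>0$ for a.e. $\theta$.*

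The exceptional set in (ii) is unavoidable, since a controller can be tuned to one particular system.

Below the threshold, process noise supplies all the excitation that is needed. Above it, the controller must test inputs that it believes to have no effect. Such a test at state $x$ yields information of order $|x|^2$. In Case II there are large states at which the test has bounded cost, and the noise reaches them often enough at the level $|x|^2\asymp\log T$. In Case III, a test at a large state uses input capacity that is needed for regulation, so its cost is also of order $|x|^2$.

### A. Proof of Theorem 1

We first show that, for a.e. $\theta$, a relation forces a second identity involving the Hessian of $W_\theta$. Analytic continuation carries both identities to points where this Hessian is positive definite, and there they are incompatible. The following lemma controls the complex solutions that the continuation introduces.

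**Lemma 2.** Let $m\ge2$. For a.e. $\theta$, every $Z$ that is not a syzygy has the following property for a.e. $q\in\mathbb R^n$. If $\xi_j\in\mathbb C^n$ and $u_j=-G(\xi_j)^\top q$ satisfy $A(u_j)\xi_j\to0$ and $u_j^\top Z\xi_j=0$, then $\xi_j\to0$.

It suffices to work in the interior of a ball $\mathcal K$ from Lemma 1. Write $W=W_\theta$, $g=\frac12\nabla W$ and $H=\frac12\nabla^2W$.

*(a) The feedback near the origin.* The function $u\mapsto|u|^2+W(A(u)x)$ has Hessian $2I+O(|x|^2)$ on $U$ and gradient $O(|x|)$ at $u=0$. So there is a closed ball $B_0$ around the origin, the same for all $\theta\in\mathcal K$, on which the minimizer is unique, interior and analytic in $x$. On $B_0$,
$$\pi_\theta(x)=-G(x)^\top g(y(x)),\qquad y(x):=A(\pi_\theta(x))x=A_0x+O(|x|^2), \tag{5}$$
$$\operatorname{gap}_\theta(x,u)\ge\tfrac12|u-\pi_\theta(x)|^2. \tag{6}$$
Since $\pi_\theta(x)^\top Zx=O(|x|^2)$, every relation has $\delta=0$.

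For a.e. $\theta$, the matrix $A_0$ is invertible and the following holds.

**(N)** *If $D$ is analytic on $\mathbb R^n$ and $(A_1x)^\top\nabla D(y(x))=0$ on $B_0$, then $D$ is constant.*

To see this, suppose that $D_k$ is the lowest nonconstant Taylor form of $D$. Then $F=D_k\circ A_0$ satisfies $(Mx)^\top\nabla F(x)\equiv0$ with $M=A_0^{-1}A_1$. The determinant of this operator on forms of degree $k$ is a polynomial in $M$, and it is nonzero at $M=I$. Each $k$ therefore excludes only a null set.

Applying (N) to $W$ shows that $\pi_\theta$ and $g(y(\cdot))$ do not vanish identically on $B_0$. If $m=1$, the identity $\pi_\theta(x)Zx\equiv0$ thus forces $Z=0$.

*(b) Differentiating in $\theta$.* By Lemma 1(d) and Gaussian smoothing, $\theta\mapsto W_\theta$ is Lipschitz into every $L^2$-Sobolev space on every ball. Rademacher's theorem states that a Lipschitz map from a Euclidean domain to a Hilbert space is differentiable almost everywhere. Hence, at a.e. $\theta$, both $J_\theta$ and $W_\theta$ are differentiable, the latter in $C^3$ of every ball. By (5) and the implicit function theorem, so is $\theta\mapsto\pi_\theta\in C(B_0)$. A dot will denote the derivative in a direction $\Delta$.

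Fix any optimal feedback $\pi$ of $\theta$, and use it to define $\tilde x$ and $y(x)=\theta\tilde x$ on all of $\mathbb R^n$. With $x=y'+w$, equation (2) gives
$$W_{\theta'}(y')+J_{\theta'}\le\mathbb E\big[\operatorname{cost}(x,\pi(x))+W_{\theta'}(\theta'\tilde x)\big],$$
with equality at $\theta'=\theta$. The two sides must have the same derivative there. By Lemma 1(d) and dominated convergence,
$$\dot W(y')+\dot J=\mathbb E\big[\dot W(y(x))+\nabla W(y(x))^\top\Delta\tilde x\big],\qquad x=y'+w. \tag{7}$$
In particular, $\dot W$ is analytic.

Now let $\zeta=(0,Z)$ be a relation, and take $\Delta=b\zeta^\top$. Select $\pi$ among the minimizers that satisfy the relation, so that $\Delta\tilde x=0$. By (7), $h=\dot W(y(\cdot))$ solves $h+\dot J=Ph$. Lemma 1(c) shows that $\dot J=0$ and that $h$ is constant. By (7) again, $\dot W$ is constant.

The perturbation $\tau\Delta$ changes $G(x)$ to $G(x)+\tau b(Zx)^\top$. Differentiating (5) and using $\pi_\theta(x)^\top Zx=0$, we obtain
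$$\dot\pi(x)=-\big(b^\top g(y(x))\big)(I+\Phi(x))^{-1}Zx,\qquad\Phi(x)=G(x)^\top H(y(x))G(x). \tag{8}$$

*(c) A second identity.* Define the linear map $\mathcal L_\theta:\mathbb R^{m\times n}\to C(B_0)$ by $(\mathcal L_\theta Y)(x)=\pi_\theta(x)^\top Yx$. Almost every $\theta$ is a density point of the set on which $\mathcal L$ has rank equal to $\operatorname{rank}\mathcal L_\theta$. That set then contains points $\theta_j=\theta+\tau_j\Delta+o(\tau_j)$ with $\tau_j\downarrow0$, whatever the direction $\Delta$.

Fix a complement of $\ker\mathcal L_\theta$. For large $j$, the maps $\mathcal L_{\theta_j}$ are uniformly injective on it. By equality of ranks, $\mathcal L_{\theta_j}Z=\mathcal L_{\theta_j}Y_j$ for some $Y_j$ in the complement. Since $\mathcal L_\theta Z=0$, we have $Y_j=O(\tau_j)$. Dividing by $\tau_j$ and passing to a subsequence shows that $\dot{\mathcal L}Z\in\operatorname{range}\mathcal L_\theta$.

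Apply this with $b$ equal to each coordinate vector, and set $\kappa(x)=(Zx)^\top(I+\Phi(x))^{-1}Zx$. By (5) and (8), there are matrices $Z_1,\dots,Z_n$ such that
$$\kappa(x)\,g_i(y(x))=(G(x)Z_ix)^\top g(y(x)),\qquad x\in B_0 .$$
Let $\Xi(x)$ be the matrix with rows $(G(x)Z_ix)^\top$. The vector $g(y(x))$ is nonzero on a dense subset of $B_0$. So $\kappa(x)$ is an eigenvalue of $\Xi(x)$ there, and by continuity on all of $B_0$.

Since $\Xi(sx)=s^2\Xi(x)$, the continuous function $s\mapsto\kappa(sx)/s^2$ takes finitely many values on $(0,1]$. It is therefore constant, and its limit at $0$ is $|Zx|^2$. Thus
$$(Zx)^\top(I+\Phi(x))^{-1}Zx=(Zx)^\top Zx,\qquad x\in B_0. \tag{9}$$

*(d) Continuation.* Suppose that $m\ge2$ and that $Z$ is not a syzygy. Let $\mathcal S$ be the set of complex triples $(y,\gamma,M)$ for which there exist complex vectors $x,u,v$ with
$$\begin{gathered}u=-G(x)^\top\gamma,\qquad y=A(u)x,\qquad u^\top Zx=0,\qquad G(x)Zx\ne0,\\ (I+G(x)^\top MG(x))v=Zx,\qquad(Zx)^\top(v-Zx)=0.\end{gathered} \tag{10}$$
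By Chevalley's theorem on projections, $\mathcal S$ is a finite union of sets defined by polynomial equations and one polynomial inequation.

The map $x\mapsto y(x)$ is a local diffeomorphism at $0$. Hence (5) and (9) show that $(y,g(y),H(y))\in\mathcal S$ on a nonempty open set of real $y$. One piece of $\mathcal S$ accounts for a set of $y$ of positive measure. By analyticity, its equations hold for all $y\in\mathbb R^n$, and its inequation holds for a.e. $y$. Therefore $(y,g(y),H(y))\in\mathcal S$ outside a null set $\mathcal N$.

*(e) The contradiction.* The set $g(\mathcal N\cup\{\det H=0\})$ is null, by smoothness and Sard's theorem. Choose $q$ as in Lemma 2 so that $q/j$ avoids this set for every integer $j\ge1$.

Let $y_j$ minimize $W(y)-2q^\top y/j$. The $y_j$ are bounded, $g(y_j)=q/j$, $H(y_j)\succ0$, and $y_j\notin\mathcal N$. Let $(x_j,u_j,v_j)$ be a corresponding solution of (10), and set $\xi_j=x_j/j$. Then $u_j=-G(\xi_j)^\top q$ and $A(u_j)\xi_j=y_j/j\to0$. Lemma 2 gives $\xi_j\to0$.

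The polynomial map $\xi\mapsto A_0\xi-G(\xi)G(\xi)^\top q$ has real coefficients and is injective near $0\in\mathbb C^n$. It sends both $\xi_j$ and its conjugate to $y_j/j$. So $x_j$ is real for large $j$.

For such $j$, put $z=Zx_j$ and $\Phi=G(x_j)^\top H(y_j)G(x_j)\succeq0$. By (10), $z^\top(I+\Phi)^{-1}z=z^\top z$, which forces $\Phi z=0$. Since $H(y_j)\succ0$, we get $G(x_j)Zx_j=0$. This contradicts (10), so every relation comes from a syzygy.

*(f) The converse and the threshold.* Let $Z$ be a syzygy, and let $v$ be the orthogonal projection of $u$ onto the span of $Zx$. The input $u-v$ is admissible and produces the same next state. Hence
$$\operatorname{gap}_\theta(x,u)\ge|v|^2, \tag{11}$$
and $(0,Z)$ is a relation.

The linear map $Z\mapsto G(x)Zx$ sends a space of dimension $mn$ to the quadratic vector fields, which have dimension $n\cdot n(n+1)/2$. It has a nonzero kernel if $m>n(n+1)/2$.

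If $m\le n(n+1)/2$, one injective example proves injectivity for a.e. $\theta$. Take $A_1,\dots,A_m$ symmetric and linearly independent. For a syzygy $Z$, the tensor $\sum_k(A_k)_{ij}Z_{kl}$ is symmetric in $(i,j)$ and antisymmetric in $(j,l)$. Alternating these two transpositions three times shows that it equals its own negative; this is the classical braid lemma. So the tensor vanishes, and $Z=0$. ∎

### B. Proof of Theorem 2(i)

Fix $\theta$ for which Theorem 1 and Lemma 1(f) hold. When $m>n(n+1)/2$, we discard two further null sets.

First, we may assume that $G(x)$ is onto for every $x\neq0$. Indeed, $k^\top G(x)=0$ imposes $m$ conditions on $\theta$, while the directions of $k$ and $x$ have only $2n-2<m$ parameters.

Second, in Case II we may assume that $A(u)$ is singular for some $|u|<\bar u$. Multiplying $A_0$ by $s>0$ multiplies the least norm of such an input by $s$, so this norm equals $\bar u$ only on a null set.

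By (4), it suffices to bound the expected sum of the gaps in each epoch. Each fixed epoch contributes a finite amount, so we take $N$ large. A probability is *negligible* if it is $O(N^{-p})$ for every $p$.

*(a) Tame runs.* Call a run *tame* if its states satisfy
$$|x_t|^2\le C\Big(1+\sum_{s\le t}\lambda^{t-s}|w_s|^2\Big)$$
pathwise, with the sum taken within the run. In a tame run of length $N$ or $\sqrt N$, all moments are bounded. Except with negligible probability, all states have norm below $N^{1/8}$, and at least half of them lie in a fixed ball.

Suppose that the run uses a fixed, possibly randomized, feedback $\pi$. Let $M_R(\pi)=\int_{|x|\le R}\mathbb E[\tilde x\tilde x^\top]\,dx$. For each fixed $R$, except with negligible probability,
$$\text{the average of }\tilde x_t\tilde x_t^\top\ \succeq\ c_RM_R(\pi)-N^{-1/8}I. \tag{12}$$
Indeed, by Burkholder's inequality this average is within $N^{-1/8}$ of the average of the one-step conditional expectations, except with negligible probability. From any state in the fixed ball, the density of the next state is bounded below on $\{|x|\le R\}$.

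Step 3 is tame because $A_0$ is stable, and its feedback has $M_1\succ0$. It therefore makes $\lambda_{\min}(\Lambda)\ge c$, except with negligible probability.

*(b) Every estimate is roughly accurate.* When $\Lambda$ is invertible, the least-squares error is $\Psi\Lambda^{-1}$, where $\Psi=\sum\omega_tw_{t+1}\tilde x_t^\top$. The weights are predictable.

Whatever the previous estimate, a guarded run has $\mathbb E|x_t|^p\le C_pN^{p/8}$. By Burkholder's inequality, the contributions of Steps 1, 2 and 3 to $\Psi$ have $L^p$ norms
$$O(N^{-3/8}),\qquad O\big((KL^2)^{-1/2}\big)=O\big((N\log N)^{-1/4}\big),\qquad O(N^{-1/4}). \tag{13}$$
The epoch ends with $\lambda_{\min}(\Lambda)\ge N^{-1/8}$, except with negligible probability. By Markov's inequality, the new error exceeds $N^{-1/16}$ with negligible probability.

The sum of the gaps in any step, plus the conditional expectation of that sum over the following return, has second moment polynomial in $N$. Here we use Lemma 1(e). By Cauchy–Schwarz, events of negligible probability contribute $O(1)$ to the epoch. We may therefore assume that the epoch starts with $\varepsilon:=|\hat\theta-\theta|\le CN^{-1/16}$.

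*(c) The cost of each step.* Consider Steps 1 and 2 without the guard. At a probe, $|\hat A(u^j)x_t|\le C$. Comparing with this input in (2) shows that the predicted mean under $\pi_{\hat\theta}(x_t)$ is bounded too. Since $\varepsilon L\le C$, both inputs give bounded means in the true system.

Lemma 1(b), with reference system $\hat\theta$, now shows that both runs are tame. So the guard acts with negligible probability. In particular, Step 1 contributes only $O(N^{-1/2})$ to $\Psi$ in $L^2$.

Let $f(x)=\operatorname{gap}_\theta(x,\pi_{\hat\theta}(x))$, and let $h$ solve its Poisson equation under $\pi_{\hat\theta}$, with $[h]_2\le C$. Then
$$\operatorname{gap}_\theta(x_t,u_t)\le\mu(f)+h(x_t)-\mathbb E_t h(x_{t+1})+C\,\mathbf 1\{t\text{ is a probe}\}.$$
Away from probes, this is the Poisson equation. At a probe, the gap, $Ph(x_t)$ and $\mathbb E_th(x_{t+1})$ are bounded, and $\mu(f)+h(x_t)\ge Ph(x_t)$.

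Summing and using Lemma 1(e) and (f), the three steps and their returns cost at most
$$C(N\varepsilon^2+1),\qquad C(N\varepsilon^2+K),\qquad C\sqrt N \tag{14}$$
in expectation, when they are executed.

*(d) Uniform excitation.* Let $\Lambda_0\succeq0$ satisfy $\zeta^\top\Lambda_0\zeta>0$ for every nonzero relation $\zeta$. We claim that, for some $R$ and $c$,
$$M_R(\pi_{\hat\theta})+\Lambda_0\succeq cI\quad\text{for all }\hat\theta\text{ near }\theta. \tag{15}$$
Otherwise there are $\theta_j\to\theta$ and unit vectors $\zeta_j\to\zeta$ with $\zeta_j^\top(M_j(\pi_{\theta_j})+\Lambda_0)\zeta_j\to0$. Along a subsequence, $\zeta_j^\top((1,\pi_{\theta_j}(x))\otimes x)\to0$ for a.e. $x$. By Lemma 1(d), the set of minimizers in (2) has a closed graph in $(\theta,x)$. Hence $\zeta$ is a relation with $\zeta^\top\Lambda_0\zeta=0$, a contradiction.

*(e) The three cases.* Let $\varepsilon_+$ be the new estimation error, truncated at $1$. Epochs that pass the test after Step 1 contribute at most $CN^{1/4}/N=CN^{-3/4}$ to $\mathbb E\varepsilon_+^2$. This is small enough for Cases II and III.

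**Case I.** Theorem 1 allows $\Lambda_0=0$ in (15). By (12), Step 1 gives $\lambda_{\min}(\Lambda)\ge c$, except with negligible probability. So $\mathbb E\varepsilon_+^2\le C/N$, and by (14) each epoch costs $O(1)$. The Borel–Cantelli lemma gives the assertion about Steps 2 and 3.

**Case II.** Consider the pairs $(u,e)\in\mathcal D(\theta)$ with $|u|<\bar u$. Choose $d$ of them, allowing repetition, whose vectors $z_j$ span the same space as all the vectors $(1,u)\otimes e$. Let $\Lambda_0=\sum_j z_jz_j^\top$.

Since $G(e)$ is onto, the directions $e$ that occur form a nonempty open subset of the sphere. For a syzygy $Z\ne0$, some pair therefore has $Ze\neq0$. For small $s$, $(u+sZe,e)$ is also such a pair, and $(u+sZe)^\top Ze$ is not identically zero. By Theorem 1, $\Lambda_0$ satisfies the hypothesis of (d).

Surjectivity also shows that $\mathcal D(\hat\theta)$ contains pairs within $O(\varepsilon)$ of the chosen ones. By (12) and (15), the maximum computed in Step 2 is at least $c$, except with negligible probability.

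From the fixed ball in (a), the next state hits the current target with probability at least $c\exp(-L^2/\sigma^2)=cN^{-1/4}$. There are order $N$ such trials, and only $dK=O(\sqrt N)$ successes are needed. So all probes are completed, except with negligible probability. They add $\sum_jz_jz_j^\top+O(1/L)$ to $\Lambda$, with the $z_j$ selected by the algorithm. Thus $\lambda_{\min}(\Lambda)\ge c$, and Step 3 is skipped.

By (13), $\mathbb E\varepsilon_+^2\le C/\sqrt{N\log N}$. By (14), each epoch costs $O(\sqrt{N/\log N})$.

**Case III.** By compactness, $\mathcal D(\hat\theta)$ is empty for $\hat\theta$ near $\theta$. So either the first test passes or Step 3 is executed. This gives $\mathbb E\varepsilon_+^2\le C/\sqrt N$, and each epoch costs $O(\sqrt N)$.

Epoch $i$ lasts at least $4^i$ steps. Summing over $i\le1+\log_4T$ completes the proof. ∎

### C. Proof of Theorem 2(ii)

Suppose that the assertion fails on a set $E$ of positive measure. By (4), $S_T/r_T\to0$ on $E$. We repeatedly replace $E$ by a compact subset of positive measure. In this way we may assume that $E$ lies in the interior of one ball $\mathcal K$, belongs to one case, and avoids the null sets above. By Egorov's theorem, we may also assume that the convergence is uniform on $E$.

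*(a) A perturbation that moves the feedback.* We construct a smooth field $\Delta(\theta)$ along which $\dot\pi\not\equiv0$ on $B_0$.

In Case I, take $\Delta=\theta$ and set $D(y)=\dot W(y)+y^\top\nabla W(y)$. Differentiating (5) gives
$$(I+\Phi)\dot\pi=-\tfrac12G(x)^\top\nabla D(y(x)).$$
If $\dot\pi\equiv0$, then $D$ is constant by (N). The right side of (7) equals $\mathbb ED(y(x))$, so $\dot W$ is constant too. Then $y^\top\nabla W(y)\equiv0$, which contradicts the growth of $W$.

In Cases II and III, the map $Z\mapsto G(x)Zx$ has constant rank outside a proper algebraic set. So we can locally choose a nonzero syzygy $\zeta(\theta)=(0,Z(\theta))$ smoothly. Take $\Delta=b\zeta^\top$. By (8), $\dot\pi\not\equiv0$ for some coordinate vector $b$. Perturbations invisible to the optimal closed loop also underlie the linear results [7], [9].

Put $\theta^\tau=\theta+\tau\Delta(\theta)$. By countable subadditivity, after shrinking $E$ there are a ball $B\subset B_0$ and constants $c,\tau_0>0$ such that
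$$|\pi_{\theta^\tau}(x)-\pi_\theta(x)|\ge c\tau\qquad(x\in B,\ \theta\in E,\ 0<\tau\le\tau_0). \tag{16}$$

*(b) The available information.* The Kullback–Leibler divergence between the laws of the first $2N$ steps under $\theta$ and $\theta^\tau$ is $\tau^2I_N/(2\sigma^2)$, where $I_N=\mathbb E_\theta\sum_{t<2N}|\Delta\tilde x_t|^2$. We claim that
$$I_N\le C\iota_N,\qquad\iota_N=N,\ \sqrt{N\log N},\ \sqrt N\quad\text{in Cases I, II, III}. \tag{17}$$
Write $\operatorname{gap}_t=\operatorname{gap}_\theta(x_t,u_t)$. Lemma 1(b) gives
$$|x_t|^2\le C\sum_{s<t}\lambda^{t-s}\operatorname{gap}_s+C\Big(1+\max_{s\le2N}|w_s|^2\Big). \tag{18}$$
Taking expectations in Lemma 1(b) also gives $\sum_{t<2N}\mathbb E|x_t|^2\le C(N+S_{2N})\le CN$. This proves (17) in Case I.

In Case II, (11) gives $(u^\top Zx)^2\le C|x|^2\min(\operatorname{gap}_\theta(x,u),\bar u^2)$. Insert (18). The part of $\max_s|w_s|^2$ above a large multiple of $\log N$ has expectation $O(1/N)$. Hence
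$$I_N\le C(1+S_{2N}\log N)\le C\sqrt{N\log N}.$$

In Case III, it suffices to prove
$$(u^\top Zx)^2\le C\operatorname{gap}_\theta(x,u). \tag{19}$$
We can then shrink $E$ to make $C$ uniform, and obtain $I_N\le CS_{2N}\le C\sqrt N$.

*(c) Proof of (19).* We first show that $\varphi(y):=y^\top\nabla W(y)$ satisfies
$$\varphi(y)=2W(y)+o(|y|^2)\qquad\text{as }|y|\to\infty. \tag{20}$$
By (2), $V=V_\theta$ is locally Lipschitz, with a gradient of polynomial growth. Wherever it is differentiable, holding the minimizer fixed gives
$$x^\top\nabla V(x)=\psi(x):=2x^\top Qx+\varphi(y(x)).$$
Gaussian integration by parts gives $\varphi(y)=\mathbb E\psi(y+w)-\chi(y)$, where
$$\chi(y)=\mathbb E\big[(V(y+w)-V(y))(|w|^2/\sigma^2-n)\big].$$
By Lemma 1(a), $\chi(y)=o(|y|^2)$. So $h=\psi-2V$ solves $h=f+Ph$ with
$$f=2J_\theta-2|\pi_\theta|^2-\chi(y(\cdot))=o(|x|^2).$$
For any $\eta>0$, split $f=f_1+f_2$ with $[f_1]_2\le\eta$ and $f_2$ bounded. Lemma 1(c), applied with $p=2$ and $p=1$, shows that $\limsup_{|x|\to\infty}|h(x)|/|x|^2\le C\eta$. Thus $h=o(|x|^2)$, and (20) follows.

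For bounded $x$, (19) follows from (11). Now let $|x|$ be large, let $y=A(u)x$, and let $v$ be as in (11). Invertibility on $U$ gives $|y|\ge c|x|$. Surjectivity of $G$ gives $|G(x)^\dagger y|\le C$. For a small constant $c_0$, set
$$s=c_0|v|^2,\qquad u'=u-v-s\,G(x)^\dagger y.$$
Then $|u'|^2\le|u|^2-|v|^2+Cs\le|u|^2$, and $A(u')x=(1-s)y$. By (20),
$$\operatorname{gap}_\theta(x,u)\ge W(y)-W((1-s)y)\ge cs|x|^2\ge c(u^\top Zx)^2 .$$

*(d) Two nearby systems.* Take $\tau^2=c_1/\iota_N$ with $c_1$ small. By (17) and Pinsker's inequality, the two laws are within $1/4$ in total variation.

Recall that $\sum_{t<2N}\mathbb E_\theta|x_t|^2\le CN$. With probability at least $3/4$, half of the states at times in $[N-1,2N-1)$ therefore lie in a fixed ball. From that ball, the next state enters $B$ with probability at least $c$. By Chebyshev's inequality for martingales, the following event has $\theta$-probability at least $1/2$ for large $N$: there are at least $cN$ visits to $B$ during $[N,2N)$.

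At each visit, (6) and (16) give $\operatorname{gap}_\theta+\operatorname{gap}_{\theta^\tau}\ge c\tau^2$, whichever input is used. Let $F_N=S_{2N}-S_N$. Integrating against the minimum of the two laws yields
$$F_N(\theta)+F_N(\theta^\tau)\ge cN/\iota_N\qquad(\theta\in E).$$

*(e) Finalizing the proof.* The maps $\theta\mapsto\theta^\tau$ converge to the identity in $C^1$. So the measure of $\{\theta\in E:\theta^\tau\in E\}$ converges to that of $E$. Integrating over this set and changing variables gives
$$\int_EF_N\,d\theta\ge cN/\iota_N\qquad\text{for all large }N.$$
In Cases II and III, this contradicts the uniform bound $S_{2N}=o(r_{2N})$. In Case I, summing over dyadic $N$ gives $\int_ES_T\,d\theta\ge c\log T-C$, again a contradiction. ∎

### D. Proof of Lemma 1

We use three standard methods: vanishing discount [16], drift and minorization [17], and semiconcavity of value functions [18].

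*A drift estimate.* Let $F\ge1$, and let $\tilde P$ be a sub-Markov kernel with $\tilde PF\le\lambda F+b$. Suppose that $\tilde P1\le1-\alpha$ on $\{F\le2b/(1-\lambda)\}$. Then
$$\tilde P^tF\le C\tilde\lambda^tF\quad\text{for some }\tilde\lambda<1. \tag{21}$$
Indeed, let $k=2b/\alpha$. On that set, $\tilde P(F+k)\le\lambda F+(1-\alpha/2)k$. Off it, $\tilde P(F+k)\le F+k-(1-\lambda)F/2$. So $\tilde P$ contracts $F+k$ by a fixed factor.

From any bounded set of states, all transition laws of (1) dominate a fixed positive multiple of $\nu$. Part (e) now follows from (21), with a quadratic Lyapunov function of $A_0$ and the chain killed on entering the target set.

*Existence.* For $\beta\in[1/2,1)$, let $V^\beta$ be the discounted value function. It satisfies the discounted Bellman equation [16]. The input $u=0$ shows that $[V^\beta]_2<\infty$ and that $J^\beta:=(1-\beta)\inf V^\beta\le C$. The function $h^\beta=V^\beta-\inf V^\beta\ge0$ satisfies
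$$h^\beta(x)+J^\beta=\min_{u\in U}\{\operatorname{cost}(x,u)+\beta\,\mathbb Eh^\beta(A(u)x+w)\}. \tag{22}$$
Hence $h^\beta\ge x^\top Qx-C$, and a point where $h^\beta\le1$ lies in a fixed ball. Evaluating (22) at that point and using minorization gives $\nu(h^\beta)\le C_1$.

The set $\{h^\beta\le2C_1\}$ thus has $\nu$-measure at least $1/2$. Iterate (22) with $u=0$ until this set is reached. By (21), we obtain $[h^\beta]_2\le C$, uniformly in $\beta$.

The Gaussian convolutions of the $h^\beta$ are locally equi-Lipschitz. Along a subsequence $\beta\to1$, they converge locally uniformly and $J^\beta$ converges. By (22), the $h^\beta$ converge locally uniformly too. Dominated convergence and subtraction of a bounded constant give (2), with $\nu(V_\theta)=0$ and the quadratic bounds in (a).

*Parts (a) and (b).* Run the optimal trajectory $x_t$ from $x$. Run $x'_t$ from $x+h$ with the same inputs and noise, so that $|x_t'-x_t|\le C^t|h|$. By (2),
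$$\ell(x+h)\le\mathbb E\sum_{t<k}\operatorname{cost}(x_t',u_t)+\mathbb E\ell(x_k'),\qquad\mathbb E\sum_{t<k}\operatorname{cost}(x_t,u_t)\le\ell(x)+kJ_\theta .$$
By (3), $\mathbb E\ell(x_k')\le C\lambda_0^k\ell(x)+C_k(1+|h|^2)$. Moreover,
$$\operatorname{cost}(x',u)\le(1+\eta/2)\operatorname{cost}(x,u)+C_\eta|x'-x|^2.$$
Choosing $k$ with $C\lambda_0^k\le\eta/2$ proves (a).

Apply (a) at the point $y+w'$ and average over $w'\sim\mathcal N(0,\sigma^2I)$. This gives
$$\ell(y+h)\le(1+\eta)\,\mathbb E\ell(y+w')+C_\eta(1+|h|^2).$$
Take $y=\theta\tilde x$ and $h=w+(\theta'-\theta)\tilde x$, and use (3). Choosing first $\eta$ and then the radius of $\mathcal K$ small proves (b).

*Part (c).* By (b), estimate (21) applies to $F=\ell_\theta^{p/2}$ and $\tilde P=P-\alpha\mathbf 1_{\{|x|\le R\}}\nu$, for suitable $R$ and $\alpha$. So $\mathcal R=\sum_{t\ge0}\tilde P^t$ is bounded in the norm $[\cdot]_p$.

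The law $\mu=\nu\mathcal R/(\nu\mathcal R1)$ is invariant and has the stated moment bound. It is unique because $P$ has a positive density. The function $h=\mathcal R(f-\mu(f))$ has $\nu(h)=0$, and so solves the Poisson equation. Finally, if $h$ has polynomial growth, iteration gives
$$\nu(h)=0,\quad h\le f+Ph\quad\Longrightarrow\quad h\le\mathcal Rf. \tag{23}$$
Applying this to $\pm h$ with $f=0$ proves uniqueness up to constants.

*Part (d).* Let $\Delta=\theta'-\theta$. Let $P,P'$ be the kernels of the two systems under $\pi_\theta$, with invariant laws $\mu,\mu'$. Gaussian smoothing gives $[(P'-P)f]_{p+1}\le C|\Delta|[f]_p$.

Put $e=(P'-P)V_\theta$, and let $J(\pi_\theta,\theta')$ be the mean cost under $\mu'$. Integrating the optimality equations of both systems against $\mu'$ gives
$$J_{\theta'}\le J(\pi_\theta,\theta')=J_\theta+\mu'(e). \tag{24}$$
By symmetry, $J$ is Lipschitz. The difference $D=V_{\theta'}-V_\theta$ satisfies $\nu(D)=0$ and $D\le e+J_\theta-J_{\theta'}+P'D$. Now (23) and symmetry prove (d).

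*Part (f).* Let $h$ solve the Poisson equation for $e$ under $P$. Then
$$\mu'(e)-\mu(e)=\mu'((P'-P)h)=O(|\Delta|^2).$$
Also, $e=\nabla W_\theta(\theta\tilde x)^\top\Delta\tilde x+O(|\Delta|^2)$ in the norm $[\cdot]_4$. So there are matrices $\gamma_\theta$ such that, uniformly on $\mathcal K$,
$$J(\pi_\theta,\theta')=J_\theta+\langle\gamma_\theta,\theta'-\theta\rangle+O(|\theta'-\theta|^2). \tag{25}$$
By (24) and (25), $J_\theta-C|\theta|^2$ has a supergradient at every point and is therefore concave. Alexandrov's theorem states that a concave function has a second-order Taylor expansion at almost every point [18]. Let $\theta$ be such a point.

Apply (25) to the feedback $\pi_{\hat\theta}$ and the two systems $\theta$ and $2\hat\theta-\theta$. Adding cancels the linear terms, and (24) gives
$$J(\pi_{\hat\theta},\theta)-J_\theta\le2J_{\hat\theta}-J_\theta-J_{2\hat\theta-\theta}+C|\hat\theta-\theta|^2=O(|\hat\theta-\theta|^2).$$
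The left side is the stationary mean gap. ∎

### E. Proof of Lemma 2

Put $f(\xi)=G(\xi)Z\xi\not\equiv0$ and $\Gamma(\xi)=G(\xi)G(\xi)^\top$. The condition $u_j^\top Z\xi_j=0$ reads $q^\top f(\xi_j)=0$. For $n=1$ and $q\neq0$, this forces $\xi_j=0$. So let $n\ge2$.

We count dimensions over $\mathbb C$. "General" means outside a proper algebraic subset; the real points of such a subset form a null set. For fixed $\xi\ne0$, the pair $(A_0\xi,G(\xi))$ is a surjective linear function of $\theta$. We use the following count twice.

**(C)** *For fixed $k\in\mathbb C^n\setminus\{0\}$, the matrices $G$ with $Gv=0$ and $G^\top k=tv$ for some $v\ne0$ and some $t$ form a set of codimension at least $n$.*

To see this, normalize one coordinate of $v$. The equations require $t\,v^\top v=0$, which leaves $m-1$ parameters for $(v,t)$. Each such pair imposes $n+m-1$ independent conditions on $G$.

*(a) The sequence is bounded.* Suppose that $|\xi_j|\to\infty$ along a subsequence. Let $\beta_j=|(1,u_j)|=O(|\xi_j|)$. Along a further subsequence,
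$$\xi_j/|\xi_j|\to\xi,\qquad(1,u_j)/\beta_j\to(v_0,v)\ne0,\qquad\beta_j/|\xi_j|\to t.$$
The limits satisfy
$$v_0A_0\xi+G(\xi)v=0,\qquad G(\xi)^\top q=-tv,\qquad tv_0=0.$$
Fix $q\ne0$. If $v_0\ne0$, then $t=0$. There are then $n+m$ independent conditions on $\theta$, and only $n-1+m$ parameters for $v/v_0$ and the direction of $\xi$. If $v_0=0$, then (C) gives $n$ conditions against $n-1$ parameters. Neither case occurs for general $(\theta,q)$.

*(b) Nonzero limits.* It remains to exclude a limit $\xi\ne0$. With $u=-G(\xi)^\top q$, it would satisfy
$$A_0\xi=\Gamma(\xi)q,\qquad u^\top Z\xi=0. \tag{26}$$
The first equation imposes $n$ independent affine conditions on $A_0$. Its solutions $(\theta,q,\xi)$ with $\xi\ne0$ therefore form an irreducible variety of dimension $nd+n$. A proper closed subset of it cannot project onto a dense set of pairs $(\theta,q)$. So for general $(\theta,q)$, every nonzero solution has $G(\xi)$ of full rank, and also $\det\Gamma(\xi)\ne0$ if $m>n$.

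None of these exclusions depends on $Z$. We now show, for general $\theta$ and every $Z$ that is not a syzygy, that the remaining solutions of (26) account for a set of $q$ of dimension at most $n-1$.

*(c) The case $2\le m\le n$.* We use Bertini's theorem in the following form [19, Prop. 18.10]. If an irreducible projective variety of dimension at least $2$ spans its ambient space, then a general hyperplane section is irreducible and spans the hyperplane.

Apply this $n$ times to the Segre variety of rank-one tensors in $\mathbb P(\mathbb C^{m+1}\otimes\mathbb C^n)$, using the rows of $\theta$ as hyperplanes. For general $\theta$, the section $X$ is irreducible, has dimension $m-1$, and spans $\mathbb P(\ker\theta)$.

The form $\zeta=(0,Z)$ is not a combination of the rows of $\theta$, because $A_0$ is invertible and $Z\ne0$. Its zero set in $X$ therefore has dimension at most $m-2$. Restoring the scale of $\xi$, the pairs $(u,\xi)$ in (26) have dimension at most $m-1$. For each pair, $G(\xi)^\top q=-u$ leaves $n-m$ parameters for $q$. The total is at most $n-1$.

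*(d) The case $m>n$.* Here $q=\Gamma(\xi)^{-1}A_0\xi$, and $\xi$ is a zero of the polynomial
$$F=(A_0\xi)^\top\operatorname{adj}(\Gamma)\,f .$$
It suffices to show that $F\not\equiv0$.

The pairs $(a,G)$ with $\operatorname{rank}[GG^\top\ \ a]<n$ have codimension at least $2$. Indeed, some $k\ne0$ then satisfies $k^\top a=0$ and $GG^\top k=0$. Count (C) applies with $v=G^\top k$, or with any kernel vector of $G$ if $G^\top k=0$. This gives $n+1$ conditions against $n-1$ parameters for $k$.

For general $\theta$, the common zeros of $\det\Gamma$ and the entries of $\operatorname{adj}(\Gamma)A_0\xi$ thus have codimension at least $2$. So these polynomials have no common factor.

Suppose that $F\equiv0$. By Jacobi's identity, $\det\Gamma$ divides every $2\times2$ minor of $\operatorname{adj}\Gamma$. Hence, for all $i,j$,
$$(\operatorname{adj}(\Gamma)A_0\xi)_j\,(\operatorname{adj}(\Gamma)f)_i\equiv F\cdot(\operatorname{adj}\Gamma)_{ij}=0\pmod{\det\Gamma}.$$
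By unique factorization, $\det\Gamma$ divides every entry of $\operatorname{adj}(\Gamma)f$. Both are homogeneous of degree $2n$, so $\Gamma^{-1}f$ is a constant vector $b$. Then $F\equiv0$ gives $b^\top A_0\xi\equiv0$. So $b=0$ and $f\equiv0$, a contradiction. ∎

## IV. Examples

*Scalar state.* Let $x_{t+1}=(a_0+a^\top u_t)x_t+w_{t+1}$. With one input, the optimal regret is of order $\log T$ for a.e. system. With two or more inputs, the optimal input is always parallel to $a$, and the syzygies are the vectors orthogonal to $a$. The optimal regret is then of order $\sqrt{T/\log T}$ when $|a_0|<\bar u|a|$, and of order $\sqrt T$ when $|a_0|>\bar u|a|$. All three rates thus occur on sets of positive measure with a scalar state.

*Two states.* With three inputs, $G(x)$ has a kernel at every state, so the actuators are redundant. This kernel generically depends quadratically on $x$. There is no nonzero syzygy, and the regret is still logarithmic. With four inputs, $A_1,\dots,A_4$ generically span all $2\times2$ matrices. For any $b\neq0$, the matrix $b\,[\,x[2]\ \ {-x[1]}\,]$ is linear in $x$ and annihilates $x$. Its coordinates in this basis form a syzygy, and logarithmic regret is impossible for a.e. system.

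## V. Conclusions

For almost every open-loop stable bilinear system with bounded inputs, we determined what the optimal closed loop identifies and the optimal order of the regret. Sustained exploration is unnecessary up to $m=n(n+1)/2$. Beyond this threshold, its cost depends on whether an admissible input can annihilate a nonzero state.

The results concern the dependence on $T$. The constants depend on the system and are not explicit, and Algorithm 1 requires a solution of (2) in each epoch. Explicit dimension dependence, efficient planning and unbounded inputs remain open. So does the model with an additional term $Bu_t$ proposed in [2], since our derivation of (9) uses the homogeneity of $G$.

## References

[1] R. R. Mohler, *Bilinear Control Processes*. Academic Press, 1973.

[2] Y. Sattar, S. Oymak, and N. Ozay, "Finite sample identification of bilinear dynamical systems," arXiv:2208.13915, 2022.

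[3] Y. Sattar, Y. Jedra, M. Fazel, and S. Dean, "Finite sample identification of partially observed bilinear dynamical systems," arXiv:2501.07652, 2025.

[4] H. Yi, C. Lu, and J. Yu, "Achieving $\tilde O(1/\epsilon)$ sample complexity for bilinear systems identification under bounded noises," arXiv:2603.20819, 2026.

[5] N. Chatzikiriakos, R. Strässer, F. Allgöwer, and A. Iannelli, "End-to-end guarantees for indirect data-driven control of bilinear systems with finite stochastic data," arXiv:2409.18010, 2024.

[6] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, and S. Dean, "Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems," arXiv:2609.22338, 2026.

[7] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems & Control Letters*, vol. 8, pp. 87–91, 1986.

[8] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

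[9] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[10] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[11] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[12] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[13] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

[14] J. Wang, B. D. Lee, I. Ziemann, and N. Matni, "Logarithmic regret for nonlinear control," arXiv:2501.10261, 2025.

[15] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Management Science*, vol. 67, 2021.

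[16] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes*. Springer, 1996.

[17] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[18] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[19] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.
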